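# The Sharp Variation Exponent of Viscosity and Hybrid Algorithms for Hierarchical Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much an iterative method has to oscillate on its way to the solution of a hierarchical variational inequality governed by a $\delta$-contraction, $0<\delta<1$, in a real Hilbert space. The answer is the exponent $p=\pi/\arccos\delta$. For a Lipschitz pseudomonotone variational inequality and a strict pseudocontraction with a common solution, a shrinking-projection Tseng algorithm has uniformly bounded $p$-variation, so it makes $O(\varepsilon^{-p})$ jumps of size $\varepsilon$. In a separable infinite-dimensional space, no convergent deterministic method that accesses the fixed-point map through evaluations has a smaller exponent. Moudafi's viscosity iteration with weights $a/(n+a)$ has finite $r$-variation on all consistent nonexpansive problems if and only if $r\ge p$ and $ra(1-\delta)>1$.

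**Keywords:** viscosity approximation; hierarchical variational inequality; strict pseudocontraction; variation inequality; metastability

---

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. An operator $S:H\to H$, with fixed-point set $\mathrm{Fix}(S)$, is

(i) a $\delta$-contraction, $\delta<1$, if $\|Su-Sv\|\le\delta\|u-v\|$ for all $u,v$, and nonexpansive if this holds with $\delta=1$;

(ii) a $\zeta$-strict pseudocontraction, $0\le\zeta<1$, if for all $u,v$
$$2\langle (I-S)u-(I-S)v,u-v\rangle\ge(1-\zeta)\|(I-S)u-(I-S)v\|^2;$$

(iii) pseudomonotone if $\langle Su,v-u\rangle\ge0$ implies $\langle Sv,v-u\rangle\ge0$.

We write $\mathrm{VI}(C,A)$ for the set of $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$. Given a $\delta$-contraction $f$ and a nonempty closed convex set $\Omega$, the hierarchical variational inequality asks for
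$$x^*\in\Omega\quad\text{with}\quad\langle x^*-f(x^*),y-x^*\rangle\ge0\quad\forall y\in\Omega. \tag{1}$$
For $\Omega=\mathrm{Fix}(S)$ with $S$ nonexpansive, Moudafi [1] and Xu [2] proved norm convergence to $x^*$, for suitable weights, of
$$x_{n+1}=\beta_nf(x_n)+(1-\beta_n)Sx_n. \tag{2}$$
Cho [3] treated $\Omega=\mathrm{Fix}(T)\cap\mathrm{VI}(C,A)$, with $T$ a strict pseudocontraction and $A$ Lipschitz and pseudomonotone, by combining (2) with inertia and Tseng's step [4]:
$$\begin{cases}w_n=x_n+\rho_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\tau_nAw_n),\\ u_n=y_n-\tau_n(Ay_n-Aw_n),\\ x_{n+1}=\lambda_{1,n}x_n+\lambda_{2,n}u_n+\lambda_{3,n}T\big(\beta_nf(x_n)+(1-\beta_n)u_n\big).\end{cases} \tag{3}$$
Assuming $\delta<\frac12$ and that $A$ is sequentially weakly continuous with bounded range, the main theorem of [3] says that $x_n\to x^*$ exactly when $x_{n+1}-x_n\to0$ and $\{x_n-f(x_n)\}$ is bounded.

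Such theorems raise the question of what can be guaranteed quantitatively about convergence in norm. A uniform rate is impossible. For $Sx=(1-\eta)x$ on $\mathbf R$ and $f\equiv x_1=1$, the iterates (2) stay near $1$ arbitrarily long as $\eta\downarrow0$, although $x^*=0$. Cho's criterion suggests looking at increments instead. We measure them along all subsequences at once, by the $r$-variation
$$V_r(x_n)=\sup_{n_0<n_1<\cdots}\Big(\sum_k\|x_{n_{k+1}}-x_{n_k}\|^r\Big)^{1/r},\qquad r\ge1 .$$
Finite variation implies norm convergence, and the sequence then makes at most $(V_r/\varepsilon)^r$ successive jumps of size $\varepsilon$.

For ergodic averages of linear operators of norm at most one, Jones, Ostrovskii and Rosenblatt [5] bounded $V_2$. For general nonlinear problems, the known rates concern residuals and gap functions [6,7]. Norm convergence has been quantified through rates of metastability, by Kohlenbach [8] for constant $f$ and by Kohlenbach and Pinto [9] for viscosity methods; see also the recent work [10]. Metastability is in general weaker than a bound on the number of jumps [11]. We know of no earlier variation inequality for (2) with nonexpansive $S$ and nonconstant $f$.

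We show that the quadratic inequality fails in this setting and find what replaces it. For $0<\delta<1$, put
$$p=\frac{\pi}{\arccos\delta}\in(2,\infty),\qquad D=\|x_1-x^*\|+\|x^*-f(x^*)\|.$$

- Solutions of (1) over decreasing closed convex sets with a common point satisfy a $p$-variation inequality (Theorem 1).
- For the consistent problem of [3], a shrinking-projection variant of (3) satisfies $V_p(x_n)\le K_\delta D$. It needs neither weak continuity nor bounded range (Theorem 2). The scheme (3) itself admits no uniform bound, even in the plane (Example 1).
- In a separable infinite-dimensional space, every convergent deterministic method based on evaluations of $S$ has an instance with $V_r=\infty$ for all $r<p$ (Theorem 3).
- With $\beta_n=a/(n+a)$, the iteration (2) has finite $r$-variation on all consistent problems exactly when $r\ge p$ and $ra(1-\delta)>1$ (Theorem 4).

The closest inequality we know is Feischl's quasi-orthogonality estimate for linear Galerkin methods [12], discussed after Corollary 3. Several of our tools are classical: the cosine coercivity of one-sided fractional derivatives (see [13]), the screw lines of von Neumann and Schoenberg [14], resisting oracles [15], the separation of long and short variations [16], and dyadic chaining [17]. At the exponent $p$ the coercivity is used up exactly. The main new step recovers the variation from the remaining square term, using the logarithmic singularities of the Hilbert transform of a step function.

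Section 2 collects the tools, Section 3 proves the four theorems, and Section 4 gives applications and the example.

## 2. Preliminaries

Fix $0<\delta<1$ and a $\delta$-contraction $f:H\to H$. Put
$$\theta=\arccos\delta,\qquad \alpha=\frac2p=\frac{2\theta}{\pi}\in(0,1),\qquad F=I-f,\qquad \sigma(x,y)=\langle Fx,y-x\rangle .$$
The operator $F$ is $2$-Lipschitz and $(1-\delta)$-strongly monotone. On any nonempty closed convex set $\Omega$, problem (1) has exactly one solution, the fixed point of $P_\Omega f$. The symbol $K_\delta$ denotes constants depending only on $\delta$.

A finite sequence $(z_0,\dots,z_N)$ is a **chain** if $\sigma(z_i,z_j)\ge0$ whenever $i<j$. Subsequences of chains are chains, and the solutions of (1) over decreasing sets form a chain. When $\sigma(x,y)\ge0$, we write
$$\omega(x,y)=\big(\|y-x\|^2+\sigma(x,y)\big)^{1/2}.$$
The seminorm $V_r$ is nonincreasing in $r$, and $V_r(y_n)\le2(\sum_n\|y_n\|^r)^{1/r}$.

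**Lemma 1** ([18]). *If $A$ is continuous and pseudomonotone, then*
$$\mathrm{VI}(C,A)=\{z\in C:\langle Ay,y-z\rangle\ge0\ \ \forall y\in C\}.$$
*In particular, this set is closed and convex.*

The fixed-point set of a $\zeta$-strict pseudocontraction $T$ is also closed and convex, because $\zeta I+(1-\zeta)T$ is nonexpansive.

With $\gamma=\Gamma(1-\alpha)/\alpha$, we have the classical formula
$$\int_0^\infty(1-e^{i\xi h})\frac{dh}{h^{1+\alpha}}=\gamma|\xi|^\alpha e^{-i\theta\,\mathrm{sgn}\,\xi},\qquad \xi\in\mathbf R. \tag{4}$$
Let $d\nu=(t-s)^{-1-\alpha}\,ds\,dt$ on $\{(s,t)\in\mathbf R^2:s<t\}$, and set
$$[u,v]=\int\langle u(t)-u(s),v(t)-v(s)\rangle\,d\nu,\qquad [u]^2=[u,u].$$

**Lemma 2.** *Let $u,v:\mathbf R\to H$ be compactly supported step functions with finitely many jumps. Let $u$ jump by $J_j$ at $t_j$, and define*
$$\tilde u(t)=\frac1\pi\sum_jJ_j\log|t-t_j|,\qquad Uu=\delta u+(\sin\theta)\,\tilde u .$$
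*Then $[Uu]=[u]<\infty$, $[u,Uu]=\delta[u]^2$, and*
$$\int\langle v(s),u(s)-u(t)\rangle\,d\nu=\frac1{2\delta}[v,Uu]. \tag{5}$$
*If $v$ is replaced by a constant, the integral in (5) converges absolutely and equals zero.*

**Proof.** The functions take values in a finite-dimensional subspace, where we use the unitary Fourier transform coordinatewise. The function $\tilde u$ is the Hilbert transform of $u$, whose multiplier is $-i\,\mathrm{sgn}\,\xi$. Hence $U$ has the multiplier $e^{-i\theta\,\mathrm{sgn}\,\xi}$. Plancherel's theorem and the real part of (4) give
$$[w]^2=2\gamma\delta\int|\xi|^\alpha\|\hat w(\xi)\|^2d\xi\qquad(w\in L^2).$$
Since $\hat u,\hat v=O((1+|\xi|)^{-1})$ and $\alpha<1$, the first two assertions follow. The same decay justifies Fubini's theorem in
$$\int\langle v(s),u(s)-u(t)\rangle\,d\nu=\int_0^\infty\!\!\int(1-e^{i\xi h})\,\hat u\cdot\overline{\hat v}\,d\xi\,\frac{dh}{h^{1+\alpha}}=\gamma\int|\xi|^\alpha\,\widehat{Uu}\cdot\overline{\hat v}\,d\xi,$$
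which is (5). Finally, $s\mapsto u(s)-u(s+h)$ has integral zero and $L^1$ norm $O(\min\{h,1\})$. □

**Lemma 3** (cf. [17]). *For any sequence $\{x_n\}$, any $r\ge1$ and any $k\ge0$,*
$$V_r(x_n:2^k\le n\le2^{k+1})\le2\sum_{i=0}^k2^{(k-i)/r}\max_{2^k\le n\le2^{k+1}}\|x_{n+2^i}-x_n\|.$$

**Proof.** Split each interval of a partition into dyadic intervals, at most two of each length. At most $2^{k-i}$ intervals of the partition use the length $2^i$. Apply Minkowski's inequality. □

## 3. Results

In Algorithm 1, $A:H\to H$ is $L$-Lipschitz and pseudomonotone, $T:H\to H$ is a $\zeta$-strict pseudocontraction, and $\Omega=\mathrm{Fix}(T)\cap\mathrm{VI}(C,A)\ne\emptyset$. Step 1 and the step-size rule follow [3]. The shrinking projection is due to Takahashi, Takeuchi and Kubota [19], and its viscosity form to Kimura and Nakajo [20]. Its cost is that two half-spaces are added at each iteration.

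---

**Algorithm 1.** Choose $x_0,x_1\in H$, $\tau_1>0$, $\mu\in(0,1)$ and a bounded real sequence $\{\rho_n\}$. Put $Q_1=H$. For $n\ge1$:

**Step 1.** Compute $w_n$, $y_n$ and $u_n$ as in (3).

**Step 2.** Let $Q_{n+1}$ consist of those $z\in Q_n$ for which
$$\langle w_n-u_n,z-y_n\rangle\le0,\qquad (1-\zeta)\|w_n-Tw_n\|^2\le2\langle w_n-Tw_n,w_n-z\rangle .$$

**Step 3.** Put $x_{n+1}=P_{Q_{n+1}}f(x_n)$ and
$$\tau_{n+1}=\min\Big\{\tau_n,\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\Big\},$$
where the quotient is $+\infty$ if its denominator vanishes.

---

All our upper bounds rest on the following inequality.

**Theorem 1.** *Every chain $(z_0,\dots,z_N)$ satisfies*
$$\Big(\sum_{i=1}^N\omega(z_{i-1},z_i)^p\Big)^{1/p}\le K_\delta\|Fz_N\|. \tag{6}$$

**Proof.** **Step 1.** We parametrize the chain by its own variation. Among its subsequences with the same endpoints, take a shortest one that maximizes the sum in (6). It suffices to treat this subsequence, which we relabel $(z_0,\dots,z_N)$. Put $\ell_i=\omega(z_{i-1},z_i)^p$ and $V=\sum_i\ell_i$. We may assume $V>0$, and then every $\ell_i>0$. Maximality gives
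$$\|z_j-z_i\|^p\le\ell_{i+1}+\dots+\ell_j\qquad(i<j). \tag{7}$$

Divide $[0,V]$ into consecutive intervals $I_1,\dots,I_N$ with lengths $\ell_i$ and midpoints $t_i$, and put $t_0=-V$. Define $z(t)=z_i$ on $[t_i,t_{i+1})$ for $0\le i<N$, and $z(t)=z_N$ elsewhere. Then
$$u(t)=z(t)-z_N,\qquad g(t)=f(z(t))-f(z_N)$$
are compactly supported step functions, with $\|u(t)\|\le V^{1/p}$ and $[g]\le\delta[u]$. The jumps of $u$ are $J_0=z_0-z_N$ at $t_0$ and $J_i=z_i-z_{i-1}$ at $t_i$ for $i\ge1$.

**Step 2.** We complete a square. Put $\Sigma=\int\sigma(z(s),z(t))\,d\nu$. Since $Fz(s)=Fz_N+u(s)-g(s)$, Lemma 2 gives
$$2\delta\Sigma=[g,Uu]-\delta[u]^2.$$
Therefore $E=g-\delta Uu$ satisfies
$$[E]^2+4\delta^2\Sigma=[g]^2-\delta^2[u]^2\le0 .$$
The integrand of $\Sigma$ is nonnegative for $s\ge-V$, by the chain property. For $s<-V$ it equals $\langle Fz_N,u(t)\rangle$, so this region contributes at least
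$$-\|Fz_N\|V^{1/p}\int_{-V}^V\frac{(t+V)^{-\alpha}}{\alpha}\,dt .$$
As $\alpha=2/p$, we obtain
$$[E]^2+4\delta^2\int_{s\ge-V}\sigma(z(s),z(t))\,d\nu\le K_\delta\|Fz_N\|\,V^{1-1/p}. \tag{8}$$

**Step 3.** Fix $i\ge1$ and write $\ell=\ell_i$. We show that the pairs $s<t$ in $I_i$ contribute at least $c_\delta\ell$ to the left side of (8), with $c_\delta>0$. Recall that $\|J_i\|^2+\sigma(z_{i-1},z_i)=\ell^\alpha$.

If $\sigma(z_{i-1},z_i)\ge\ell^\alpha/2$, take $s$ in the left half of $I_i$ and $t$ in the right half. These pairs contribute at least $\frac12\ell^\alpha\cdot\frac14\ell^2\cdot\ell^{-1-\alpha}=\ell/8$ to the integral in (8).

Otherwise $\|J_i\|\ge\ell^{1/p}/2$. For $t_i<t<t_i+\ell/4$, consider
$$\pi\tilde u'(t)=\sum_{j=0}^N\frac{J_j}{t-t_j}.$$
For the terms with $j>i$, write
$$\sum_{j>i}\frac{J_j}{t_j-t}=\int_0^\infty\Big(\sum_{j>i,\ t_j\le t+h}J_j\Big)\frac{dh}{h^2}.$$
The inner sum is empty for $h<\ell/4$. When nonempty, it equals $z_j-z_i$ for the largest admissible $j$, and $\ell_{i+1}+\dots+\ell_j\le2(t_j-t)\le2h$. By (7), the integral has norm at most
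$$\int_{\ell/4}^\infty(2h)^{1/p}h^{-2}\,dh\le8\ell^{1/p-1}.$$
The terms with $1\le j<i$ obey the same bound, since their partial sums are $z_{i-1}-z_{j-1}$ and $\ell_j+\dots+\ell_{i-1}\le2(t-t_j)$. The term $j=0$ has norm at most $V^{1/p-1}\le\ell^{1/p-1}$.

On $(t_i,t_i+\ell/36)$ the term $j=i$ has norm at least $18\ell^{1/p-1}$. Hence the component of $\pi\tilde u'$ along $J_i/\|J_i\|$ is at least $\ell^{1/p-1}$ there. The functions $u$ and $g$ are constant on this interval, so for $s<t$ in it,
$$\|E(t)-E(s)\|\ge\frac{\delta\sin\theta}{\pi}\,\ell^{1/p-1}(t-s).$$
These pairs contribute at least $c_\delta\ell^{\alpha-2}\ell^{3-\alpha}=c_\delta\ell$ to $[E]^2$.

Summing over $i$, we get $c_\delta V\le K_\delta\|Fz_N\|V^{1-1/p}$ from (8). This proves (6). □

**Theorem 2.** *Under the assumptions preceding Algorithm 1, its iterates converge in norm to the solution $x^*$ of (1), and*
$$V_p(x_n:n\ge1)\le K_\delta D .$$
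*The constant does not depend on $H,C,A,T,L,\zeta$ or the parameters of the algorithm.*

**Proof.** We have $w_n-u_n=(w_n-\tau_nAw_n-y_n)+\tau_nAy_n$. Thus every $z\in\Omega$ satisfies the first inequality of Step 2, by the projection inequality and Lemma 1. It satisfies the second by definition (ii). Hence $\Omega\subset Q_n$ for all $n$.

Let $z_n$ be the fixed point of $P_{Q_n}f$. Each $(z_1,\dots,z_N,x^*)$ is a chain, so Theorem 1 bounds both $V_p(z_n)$ and $\|z_1-x^*\|$ by $K_\delta D$. The errors $e_n=\|x_n-z_n\|$ satisfy
$$e_{n+1}\le\delta\|x_n-z_{n+1}\|\le\delta e_n+\delta\|z_{n+1}-z_n\|.$$
Consequently $\|(e_n)\|_{\ell^p}\le K_\delta D$, and the variation bound follows. In particular, $x_n$, $z_n$ and $w_n$ have a common limit $\bar x$.

The steps $\tau_n$ decrease to some $\tau\ge\min\{\tau_1,\mu/L\}$, so $\mu_n=\mu\tau_n/\tau_{n+1}\to\mu<1$. Since $x_{n+1}\in Q_{n+1}$, we have $(1-\zeta)\|w_n-Tw_n\|\le2\|w_n-x_{n+1}\|$ and
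$$\begin{aligned}(1-\mu_n)\|w_n-y_n\|^2&\le\langle w_n-u_n,w_n-y_n\rangle\le\langle w_n-u_n,w_n-x_{n+1}\rangle\\&\le(1+\mu_n)\|w_n-y_n\|\,\|w_n-x_{n+1}\|.\end{aligned}$$
In the limit, $\bar x=T\bar x=P_C(\bar x-\tau A\bar x)$, so $\bar x\in\Omega$. Finally, $\sigma(z_n,y)\ge0$ for all $y\in\Omega$, which gives $\bar x=x^*$. □

We next show that the exponent belongs to the problem. Fix $f$. A **deterministic method** produces in round $n$ an iterate $x_n$ and a query $q_n$, both arbitrary functions of the earlier answers $Sq_1,\dots,Sq_{n-1}$. Several queries per iteration are covered by repeating iterates. The method is **convergent** if $x_n$ tends to the solution of (1) over $\mathrm{Fix}(S)$ for every nonexpansive $S$ with a fixed point. Algorithm 1 with $A=0$, $C=H$ and $T=S$ is an example.

**Theorem 3.** *Let $H$ be separable and infinite-dimensional. There is a linear $\delta$-contraction $f$ such that every convergent deterministic method has the following properties.*

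*(a) For each $N\ge1$, there are $S$ and $n_0<\dots<n_N$ with $\|x_{n_{k+1}}-x_{n_k}\|\ge\frac12N^{-1/p}$ for all $k<N$.*

*(b) There is an $S$ for which $V_r(x_n)=\infty$ for every $r<p$.*

*In both cases $S$ is the proximal map of a convex function, $\|Fx^*\|\le1$ and $\|x^*\|\le2$.*

**Proof.** **Step 1.** We construct an extremal chain. Regard $X=L^2((0,\infty);\mathbf C)$ as a real Hilbert space, and identify $H$ with $X\oplus\mathbf R$. Define
$$f(x,\xi)=(\delta e^{i\theta}x,0),\qquad h_t(v)=\frac{1-e^{-itv}}{\sqrt{2\gamma\delta}\;v^{(1+\alpha)/2}}\quad(0\le t\le1).$$
For $0\le s\le t$, formula (4) gives
$$\|h_t-h_s\|=(t-s)^{1/p},\qquad \int_0^\infty h_s\,\overline{(h_t-h_s)}\,dv=\frac{e^{-i\theta}}{2\delta}\big(t^\alpha-s^\alpha-(t-s)^\alpha\big). \tag{9}$$
On $X$, the operator $F$ is multiplication by $1-\delta e^{i\theta}=-ie^{i\theta}\sin\theta$. Taking real parts, we find
$$\langle Fh_s,h_t-h_s\rangle=0\qquad(s\le t). \tag{10}$$
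Let $Y_s$ be the closed convex hull of $\{h_t:s\le t\le1\}$. By (10), for any nonempty closed interval $B\subset[0,\delta]$, the solution of (1) over $Y_s\times B$ is $(h_s,\min B)$.

**Step 2.** We answer the queries. Let $0=t_0<t_1<\cdots$ be a finite or infinite sequence with supremum $1$. Let $\varepsilon_k$ be a quarter of the least distance from $h_{t_k}$ to its neighbours $h_{t_{k\pm1}}$. Start with a counter $k=0$ and $B_0=[0,\delta]$. In round $n$, do the following.

1. If $n_k$ is undefined and the $X$-component of $x_n$ is within $\varepsilon_k$ of $h_{t_k}$, set $n_k=n$. In that case, increase $k$ by one unless $t_k=1$.
2. Choose a nondegenerate closed interval $B_n\subset B_{n-1}$ that omits the last coordinate of $q_n$. Put $Z_n=Y_{t_k}\times B_n$.
3. Choose $\eta_n\in(0,1]$ with $\eta_n\,\mathrm{dist}(y_j,Z_n)^2\le\varphi_j(y_j)$ for all $j<n$. Put
$$\varphi_n=\max_{j\le n}\eta_j\,\mathrm{dist}(\cdot,Z_j)^2,$$
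and answer with $y_n=\mathrm{prox}_{\varphi_n}(q_n)$, the minimizer of $\varphi_n+\frac12\|\cdot-q_n\|^2$.

The choice of $\eta_n$ is possible because $\varphi_j(y_j)>0$. Indeed, the sets $Z_j$ decrease, so $0\le\varphi_j\le\mathrm{dist}(\cdot,Z_j)^2$ and $\varphi_j$ has zero gradient on $Z_j$. Thus $y_j\in Z_j$ would force $q_j=y_j\in Z_j$, which was excluded.

**Step 3.** We realize the answers by one map. The set $Z=\bigcap_nZ_n$ is nonempty, since $h_1$ lies in every $Y_s$. The function $\varphi=\sup_n\varphi_n\le\mathrm{dist}(\cdot,Z)^2$ is continuous and convex, with zero set $Z$. Hence $S=\mathrm{prox}_\varphi$ is nonexpansive and $\mathrm{Fix}(S)=Z$. Since $\varphi\ge\varphi_n$ with equality at $y_n$, we have $Sq_n=y_n$ for all $n$.

If the counter is eventually equal to $k$, the $X$-component of $x^*$ is $h_{t_k}$. Convergence then forces $n_k$ to be defined, so $t_k=1$. Thus in every case all the $n_k$ are defined, and $x^*=(h_1,\xi)$ with $0\le\xi\le\delta$. This gives $\|Fx^*\|^2\le\sin^2\theta+\delta^2=1$ and $\|x^*\|\le2$. By (9),
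$$\|x_{n_{k+1}}-x_{n_k}\|\ge\tfrac12(t_{k+1}-t_k)^{1/p}.$$
For (a), take $t_k=k/N$. For (b), take $t_{k+1}-t_k$ proportional to $1/((k+2)\log^2(k+2))$. □

The classical iteration (2) stores only one point, yet it attains this lower bound when its weights are not too small.

**Theorem 4.** *Let $a>0$, $r\ge1$ and $\beta_n=a/(n+a)$.*

*(a) If $r\ge p$ and $ra(1-\delta)>1$, then for every nonexpansive $S:H\to H$ with a fixed point and every $x_1$, the iterates (2) satisfy*
$$V_r(x_n)\le K(\delta,a,r)\,D .$$

*(b) If either condition fails, there are a Hilbert space, a $\delta$-contraction $f$, a nonexpansive $S$ with a fixed point and an $x_1$ for which $V_r(x_n)=\infty$.*

**Proof.** Put $c=a(1-\delta)$. All constants $K$ and $O(\cdot)$ depend only on $\delta,a,r$.

**Step 1.** We compare the iterates with a chain. For real $t>0$, let $z_t$ be the fixed point of $(af+tS)/(a+t)$. With $G_n=x_{n+1}-f(x_n)$,
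$$Sz_t=z_t+\frac atFz_t,\qquad Sx_n=x_{n+1}+\frac anG_n. \tag{11}$$
Monotonicity of $I-S$ gives $\sigma(z_s,y)\ge0$ for $y\in\mathrm{Fix}(S)$, and $\langle Fz_s/s-Fz_t/t,z_t-z_s\rangle\ge0$. By strong monotonicity of $F$,
$$(1-\delta)\|z_t-z_s\|^2\le\frac{t-s}{s}\,\sigma(z_s,z_t)\qquad(s<t). \tag{12}$$
Thus any finite increasing sample of the path, followed by $x^*$, is a chain. By Theorem 1, $z_t$ converges as $t\to\infty$. Its limit is fixed by $S$ and satisfies (1), so it is $x^*$.

For $k\ge0$ and $M=2^k$, put
$$W_k=\sup_{M/2\le s\le t\le8M}\omega(z_s,z_t),\qquad \Lambda_k=\sum_{n=M}^{4M-1}\|z_{n+1}-z_n\|.$$
Applying Theorem 1 to each residue class of $k$ modulo $4$ gives $\|(W_k)\|_{\ell^p}\le KD$. Also,
$$\sum_{n=M}^{4M-1}\sigma(z_n,z_{n+1})=\sigma(z_M,z_{4M})+\sum_{n=M}^{4M-1}\langle Fz_n-Fz_M,z_{n+1}-z_n\rangle\le W_k^2+2W_k\Lambda_k .$$
By (12) and the Cauchy–Schwarz inequality, $(1-\delta)\Lambda_k^2\le3(W_k^2+2W_k\Lambda_k)$. Hence $\Lambda_k\le KW_k$.

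The errors $e_n=\|x_n-z_n\|$ satisfy $e_1\le KD$ and
$$e_{n+1}\le(1-(1-\delta)\beta_n)e_n+\|z_{n+1}-z_n\|.$$
Therefore $e_{2M}\le\exp(-c/(2+a))\,e_M+\Lambda_k$, and $e_n\le e_M+\Lambda_k$ for $M\le n\le4M$. It follows that
$$b_k=e_{2^k}+\Lambda_k+W_k\quad\text{satisfies}\quad\|(b_k)\|_{\ell^p}\le KD. \tag{13}$$
In particular, $x_n\to x^*$ for every $a>0$.

Fix $k$, and write $b=b_k$ and $\bar F=Fz_M$. For $M\le n\le3M$ and $M/2\le t\le8M$, the definitions give
$$\|x_n-z_t\|\le b,\quad\|G_n-\bar F\|\le2b,\quad\|Fz_t-\bar F\|\le2b,\quad|\langle\bar F,z_t-z_M\rangle|\le2b^2. \tag{14}$$

**Step 2.** The vector $\bar F$ need not be small, so we estimate motion in its direction separately. Fix an integer $1\le m\le M$. For $M\le n\le2M$, put
$$d_n=x_{n+m}-x_n,\qquad\Psi_n=\sum_{j=n}^{n+m-1}\langle\bar F,x_{j+1}-z_M\rangle .$$
We claim that
$$|\Psi_n|\le K(Mb\|d_n\|+mb^2). \tag{15}$$

Take $t\in\{M/2,8M\}$ and put $R_j=\|x_j-z_t\|^2\le b^2$. Expanding $\|Sx_j-Sz_t\|^2\le R_j$ by (11) and dropping a square yields
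$$2a\langle G_j/j-Fz_t/t,\;x_{j+1}-z_t\rangle\le R_j-R_{j+1}.$$
For $M\le j<3M$, estimate (14) turns this into
$$2a\Big(\frac1j-\frac1t\Big)\langle\bar F,x_{j+1}-z_M\rangle\le R_j-R_{j+1}+O(b^2/M).$$
The numbers $\chi_j=(2a|1/j-1/t|)^{-1}$ satisfy $\chi_j=O(M)$ and $\chi_{j+1}-\chi_j=O(1)$. Multiply by $\chi_j$ and sum by parts over $n\le j<n+m$. The result is
$$\pm\Psi_n\le\chi_n(R_n-R_{n+m})+O(mb^2),$$
with the plus sign for $t=8M$ and the minus sign for $t=M/2$. Since $|R_n-R_{n+m}|\le2b\|d_n\|$, this proves (15).

**Step 3.** Put $d^*=\max_{M\le n\le2M}\|d_n\|$ and $\eta=mb/M$. We claim that
$$d^*\le\|d_M\|+K\eta,\qquad\|d_{2M}\|\le2^{-c}\|d_M\|+K\eta. \tag{16}$$

For $M\le n<2M$, expanding $\|Sx_{n+m}-Sx_n\|^2\le\|d_n\|^2$ gives
$$\|d_{n+1}\|^2+\frac{2a}{n}\langle G_{n+m}-G_n,d_{n+1}\rangle\le\|d_n\|^2+\frac{2am}{n(n+m)}\langle G_{n+m},d_{n+1}\rangle .$$
The contraction property and (14) give, respectively,
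$$2\langle G_{n+m}-G_n,d_{n+1}\rangle\ge(2-\delta)\|d_{n+1}\|^2-\delta\|d_n\|^2,$$
$$\langle G_{n+m},d_{n+1}\rangle\le\Psi_{n+1}-\Psi_n+2bd^*.$$
Define
$$\Pi_M=1,\qquad\Pi_{n+1}=\Big(1+\frac{2c}{n+a\delta}\Big)\Pi_n,\qquad\kappa_n=\frac{2am\,\Pi_n}{(n+m)(n+a\delta)} .$$
The preceding inequalities combine to
$$\Pi_{n+1}\|d_{n+1}\|^2\le\Pi_n\|d_n\|^2+\kappa_n(\Psi_{n+1}-\Psi_n+2bd^*).$$
Here $1\le\Pi_n\le K$, $\kappa_n=O(m/M^2)$ and $\kappa_{n+1}-\kappa_n=O(m/M^3)$. Summation by parts and (15) give
$$\Pi_n\|d_n\|^2\le\|d_M\|^2+K(\eta d^*+\eta^2)\qquad(M\le n\le2M).$$
Maximizing over $n$ proves the first part of (16). Substituting it back gives $\Pi_{2M}^{1/2}\|d_{2M}\|\le\|d_M\|+K\eta$. The second part follows because $\Pi_{2M}^{-1/2}=2^{-c}+O(1/M)$ and $\|d_M\|/M\le2b/M\le2\eta$.

**Step 4.** We prove (a). Take $m=2^i$ and iterate (16), starting from $\|x_{2m}-x_m\|\le2b_i$. For $k\ge i$,
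$$\max_{2^k\le n\le2^{k+1}}\|x_{n+2^i}-x_n\|\le K\sum_{j=i}^k2^{-c(k-j)}2^{i-j}b_j .$$
Let $v_k$ be the $r$-variation of $\{x_n\}$ on $[2^k,2^{k+1}]$. Lemma 3 yields
$$v_k\le K\sum_{j=0}^k2^{-(c-1/r)(k-j)}\,b_j\sum_{i=0}^j2^{-(1-1/r)(j-i)}.$$
The inner sum is bounded. As $c>1/r$ and $r\ge p$, Young's inequality and (13) give $\|(v_k)\|_{\ell^r}\le KD$.

Write $x_n=z_{2^k}+x_n'$ for $2^k\le n<2^{k+1}$. The first summand has $r$-variation at most $KD$, by Theorem 1. In any partition, the increments of $x_n'$ inside block $k$ have $\ell^r$ norm at most $v_k$. An increment from block $k$ to a later block $k'$ is at most $b_k+b_{k'}$, and each block is entered and left at most once. Thus
$$V_r(x_n')\le\|(v_k)\|_{\ell^r}+2\|(b_k)\|_{\ell^r}\le KD.$$

**Step 5.** We prove (b). By Step 1, the iteration is a convergent deterministic method, so Theorem 3(b) covers $r<p$. If $rc\le1$, take $H=\mathbf R$, $Sx=-x$, $f(x)=-\delta x$ and $x_1=1$. Then $x_{n+1}=-(1-\frac{c}{n+a})x_n$. The increments have order $n^{-c}$, and their $r$-th powers are not summable. □

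**Remark 1.** For $\beta_n=1/(n+1)$ and $0<\delta\le\frac12$, Theorem 4(a) applies with $r=p$. For these weights, the cubic variation is finite on all consistent problems exactly when $\delta\le\frac12$. By Theorem 3, no convergent choice of weights gives a quadratic variation inequality for any $\delta>0$.

## 4. Applications

We first obtain a rate of metastability in which the counterfunction is iterated only polynomially often.

**Corollary 1.** *Let $\{x_n\}$ be as in Theorem 2, or as in Theorem 4(a) with $r=p$, so that $V_p(x_n)\le KD$. Given $\varepsilon>0$ and $g:\mathbf N\to\mathbf N$, put $\tilde g(n)=n+g(n)$ and $N=\lfloor(KD/\varepsilon)^p\rfloor$. Then there is $n\le\tilde g^{(N)}(1)$ such that $\|x_i-x_j\|<\varepsilon$ for all $i,j\in[n,n+g(n)]$.*

**Proof.** Otherwise each of the $N+1$ consecutive intervals $[\tilde g^{(k)}(1),\tilde g^{(k+1)}(1)]$, $0\le k\le N$, contains a jump of size at least $\varepsilon$. This contradicts the variation bound. □

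The next application concerns Browder–Tikhonov regularization. For pseudomonotone $A$, the operator $A+\lambda F$ need not be pseudomonotone, and we do not assume that its variational inequality has a unique solution.

**Corollary 2.** *Let $A$ be continuous and pseudomonotone, let $\Omega=\mathrm{VI}(C,A)\ne\emptyset$, and put $\mathcal P=\bigcup_{\lambda>0}\mathrm{VI}(C,A+\lambda F)$. Every $\varepsilon$-separated subset of $\mathcal P$ has at most $1+(K_\delta\|Fx^*\|/\varepsilon)^p$ points. If $v_k\in\mathrm{VI}(C,A+\lambda_kF)$ and $\lambda_k\downarrow0$, then $v_k\to x^*$ in norm.*

**Proof.** Let $X\subset\mathcal P$ be finite and nonempty, and let $y$ solve (1) over its convex hull. Suppose $y\notin X$. For each $x\in X$, with parameter $\lambda_x$, strong monotonicity of $F$ gives
$$\langle Ax,y-x\rangle\ge\lambda_x\langle Fx,x-y\rangle>0.$$
Pseudomonotonicity then gives $\langle Ay,y-x\rangle>0$ for all $x\in X$. This is impossible for a point of the convex hull. So $y\in X$, and $\sigma(y,x)\ge0$ for all $x\in X$. Removing $y$ and repeating orders $X$ as a chain.

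By Lemma 1, $\lambda_x\sigma(x,z)\ge\langle Ax,x-z\rangle\ge0$ for $z\in\Omega$. We may therefore append $x^*$, and Theorem 1 gives the bound. Hence $\mathcal P$ is relatively compact. Every cluster point of $\{v_k\}$ lies in $\Omega$ by continuity and satisfies (1), so it equals $x^*$. □

Reading a chain backwards gives a nonlinear form of Bessel's inequality.

**Corollary 3.** *Let $G:H\to H$ be $\beta$-strongly monotone and $L$-Lipschitz, with $0<\beta<L$, and let $Gu=0$. Let $X_0\subset X_1\subset\cdots$ be closed subspaces, and let $u_i\in X_i$ satisfy $Gu_i\perp X_i$. Then, with $K$ depending only on $\beta/L$,*
$$\Big(\sum_i\|u_{i+1}-u_i\|^p\Big)^{1/p}\le K\|u-u_0\|,\qquad p=\frac{\pi}{\arcsin(\beta/L)}.$$
*No smaller exponent works for this class.*

**Proof.** The map $f=I-(\beta/L^2)G$ is a contraction with $\delta=\sqrt{1-\beta^2/L^2}$. Each $(u_N,\dots,u_0)$ is a chain, and $\|Fu_0\|\le\|u-u_0\|$. Apply Theorem 1.

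For sharpness, use the space $X$ of Theorem 3 and $Gx=(1-\delta e^{i\theta})(x+h_1)$, for which $\beta/L=\sin\theta$. For $0\le i\le N$, let $X_i$ be the closed real span of $\{h_t-h_1:1-i/N\le t\le1\}$. By (10), $u_i=h_{1-i/N}-h_1$. There are $N$ increments of size $N^{-1/p}$, while $\|u-u_0\|=1$. □

Hölder's inequality now gives $\sum_{i<N}\|u_{i+1}-u_i\|^2\le K^2N^{1-2/p}\|u-u_0\|^2$. Feischl [12] proved such a sublinear bound for uniformly inf-sup stable linear problems. Corollary 3 requires strong monotonicity, but it covers nonlinear operators and has the optimal power of $N$.

Finally, we show why Theorem 2 needed a change of algorithm.

**Example 1.** *Under the hypotheses of [3], the scheme (3) can make arbitrarily many jumps of size $1$ in the plane, with $L\le1$ and $D=2$.*

Take $H=C=\mathbf C$, $T=I$, $f\equiv1$ and $x_0=x_1=1$. Use $\rho_n=0$, with the remaining parameters from the example in [3]:
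$$\beta_n=\tfrac1{n+1},\qquad\tau_1=\mu=\tfrac12,\qquad(\lambda_{1,n},\lambda_{2,n},\lambda_{3,n})=(\tfrac13,\tfrac16,\tfrac12).$$
Let $g\ge1$ be smooth and $2\pi$-periodic, with $g=1$ on $[-\frac12,\frac12]$ and $g(\phi)=1000$ wherever $\cos\phi\le0.8$. Put
$$Bx=\frac{i\,g(\arg x)\,x}{\max\{1,|x|\}},\qquad B0=0,\qquad A=-3\eta B .$$
The operator $A$ has bounded range and is $1$-Lipschitz for small $\eta>0$, so $\tau_n=\frac12$. It is pseudomonotone, being a pointwise positive multiple of a skew linear map. Also $\Omega=\{0\}$ and $D=2$. The scheme becomes
$$x_{n+1}=x_n+\eta Bx_n+\frac{1-x_n}{2(n+1)}+O(\eta^2+\eta/n).$$
Hence $|x_n-1|=O(\eta n)$ and $|x_{n+1}-x_n|=O(\eta)$. Interpolate $x_n$ at the times $n\eta$. By the Arzelà–Ascoli theorem, along a sequence $\eta\to0$ these curves converge locally uniformly to a solution of
$$\dot x=Bx+\frac{1-x}{2t}\quad(t>0),\qquad x(0)=1.$$
Write $x=Re^{i\phi}$. As long as $R\ge\frac12$,
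$$R(t)=\frac1{2\sqrt t}\int_0^t\frac{\cos\phi(s)}{\sqrt s}\,ds\le1,\qquad\dot\phi=g(\phi)-\frac{\sin\phi}{2tR}.$$
For $t\le\frac12$ we have $|\phi|\le t$, and afterwards $|\dot\phi-g(\phi)|\le2$. So each visit to the arc $\{\cos\phi\le0.8\}$ lasts less than $0.01$ and directly follows a period of length at least $\frac13$ outside that arc. Since the weight $s^{-1/2}$ decreases,
$$R(t)\ge\frac{0.8-0.03}{1.03}>0.7 .$$
Thus $R>0.7$ for all time, and $\dot\phi\ge1-1/t$. The curve makes infinitely many half-turns, each with displacement greater than $1.4$. For small $\eta$ along the chosen sequence, the iterates therefore make any prescribed number of jumps of size $1$.
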